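# The Limit of Safe Exploration in Finite Markov Decision Processes with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms such as SafeMDP enter a state only after certifying a path back from it. The region obtained this way is commonly treated as the most that any algorithm can explore. We determine how far this guarantee can be improved when the safety feature has bounded norm for a Matérn kernel of smoothness $\nu$ in dimension $d$. Certified return paths reach the region in which the safety margin exceeds a multiple of the posterior standard deviation. For $\nu>d/2$, we prove that every safe algorithm is confined to the analogous region defined by the posterior *variance*, regardless of its measurements, computation or randomization. More generally, the critical power of the standard deviation is $\max\{2,1+d/(2\nu)\}$, for every $\nu$ when $d\ge3$ and every half-integer $\nu$ in the plane. For $\nu>2$, we give a planar grid that can be explored completely with margin $m$, although certifying a return path requires margin of order $\sqrt m$. Improving this square root by any power is PSPACE-hard.

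## 1 Introduction

A robot on unknown ground can be lost in two ways. It can enter a dangerous state, or it can enter a harmless state from which it cannot get home. The SafeMDP algorithm of Turchetta, Berkenkamp and Krause [1] handles these risks separately. It first uses confidence bounds to label individual states as safe, and then searches the labelled states for a way out and back. Its authors prove that it explores the closure of this operation, and they argue informally that no algorithm can do more.

However, an agent can be sure to get home without knowing which path it will take. If the safety feature decreases to the left, smoothness may imply that it increases to the right, and the agent can find out which is the case after it has left. In this paper, we determine how much can be gained by this strategy, or by any other.

**Related Work.** The benchmark in [1] extends that of Sui et al. [2] from bandits to Markov decision processes (MDPs). Later algorithms retain the certified return path [3, 4, 5]. Prajapat et al. [5] remove the number of states from the measurement bound. They also observe that irreversible dynamics can prevent full exploration, and exclude such systems by assumption. In the bandit setting, Hübotter et al. [6] describe what can be learned outside the accessible set through the uncertainty that remains after observing that set exactly. We use the same quantity. To our knowledge, no earlier result in this model bounds the region accessible to *every* algorithm or quantifies the loss from certifying return paths.

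In control, planning for future observations is known to reduce conservatism [7]. Moldovan and Abbeel [8] show that deciding safety is NP-hard for general beliefs. The Canadian traveller problem is PSPACE-hard [9, 10], and our reduction borrows from Fried et al. [10] the use of mutually exclusive passages and of a variable stage followed by an exam. These reductions choose the uncertainty model freely. Ours uses one fixed kernel and produces a gap that matches an algorithm.

Lower bounds for kernel methods usually hide one local bump [11]. Here, one perturbation must block every return path at once. We construct it from an estimate for sums of squares of orthogonal functions. For a single function, this estimate is the classical algebra property of Sobolev spaces. Inequalities of this kind for orthonormal systems are familiar from mathematical physics [12].

**Contribution.** We prove a limit that applies to all safe algorithms, with constants independent of the MDP and its size (Theorem 1). We show that its exponent is optimal (Theorem 2), and that the gap to certified exploration already appears on a two-lane road (Proposition 1). Finally, for $d\ge2$ and $\nu>\max\{2,d/2\}$, we show that separating safety from reachability achieves the best exponent possible in polynomial time, unless BPP = PSPACE (Corollary 1). All results apply to the Matérn-5/2 kernel in the plane.

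## 2 Problem Statement

An instance has a set $\mathcal S\subset\mathcal X=[-1,1]^d$ of $n$ states and known deterministic transitions, which we view as a directed graph. It also has a threshold $h$ and a strongly connected seed $S_0$, in which the agent starts. A state $x$ is *safe* if $r(x)\ge h$, where $r$ is the unknown safety feature. Its *margin* is $r(x)-h$.

At each step, the agent moves along an edge, measures $r$ at its current state, or halts. Measurements have independent $\mathcal N(0,\tau^2)$ noise, with $\tau>0$ fixed.

**Assumptions on the safety feature.** Let $k$ be a Matérn kernel of smoothness $\nu>0$ with $k(x,x)=1$. Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathcal X$, with norm $\|\cdot\|$. We write $k_x=k(x,\cdot)$ and $s=\nu+d/2$.

A feature is *admissible* if $\|r\|\le1$ and $r\ge h$ on $S_0$. Other norm bounds follow by rescaling. Admissible features are 1-Lipschitz in the metric $\|k_x-k_y\|$, so they also satisfy the Lipschitz assumption of [1]. The letters $c,K,K'$ denote positive constants that depend only on the kernel and on fixed exponents.

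For $C\subseteq\mathcal S$ and $\epsilon\ge0$, the Gaussian process (GP) posterior variance is
$$\sigma_\epsilon^2(x\mid C)=k(x,x)-\mathbf k_C(x)^\top(\mathbf K_C+\epsilon^2I)^{-1}\mathbf k_C(x),$$
where $\mathbf K_C=[k(y,z)]_{y,z\in C}$ and $\mathbf k_C(x)=[k(y,x)]_{y\in C}$.

**Goal.** A run *succeeds* if it visits only safe states and halts in $S_0$. An algorithm is *$\delta$-safe* if it succeeds with probability at least $1-\delta$ for every admissible feature. We want to know which states such an algorithm can visit.

An *excursion* from $C$ is a walk that starts and ends in $C$ and has at least one inner state, with all inner states outside $C$. Let $w(x\mid C)\ge0$ be a width that does not increase as $C$ grows. An excursion *passes* if
$$r(x)-w(x\mid C)\ge h\quad\text{at each inner state }x.\tag{1}$$
Starting from $C=S_0$, add the inner states of passing excursions until none remains, and call the result $\overline R[w]$. It does not depend on the order of the additions (Lemma 4). The benchmark of [1] is this construction with a Lipschitz lower bound on the left of (1).

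## 3 Certified-Return Algorithm

We first fix the algorithm against which we compare all others. It is a simplified SafeMDP that classifies states by GP intervals, as the experiments in [1] do. Its analysis is standard, and we do not optimize its number of measurements.

**Algorithm 1** (inputs: the instance, $\epsilon>0$ and $\delta$).

1. On the first visit to any state $x$, average $N=\lceil2n\tau^2\epsilon^{-2}\log(2n/\delta)\rceil$ measurements to obtain $\hat r(x)$.
2. Visit all of $S_0$ and set $C=S_0$.
3. For each $x\notin C$, compute
$$l(x)=\mathbf k_C(x)^\top(\mathbf K_C+\epsilon^2I)^{-1}\hat r|_C-\tfrac32\sigma_\epsilon(x\mid C).$$
4. If some excursion has $l\ge h$ at all inner states, choose a shortest one. Travel to its start within $C$, follow it, add its states to $C$, and go to step 3.
5. Otherwise, return to $S_0$ within $C$ and halt.

**Cost.** The set $C$ remains strongly connected, so the required paths exist. The algorithm uses at most $nN$ measurements and $O(n^2)$ moves. Its computation consists of linear algebra and graph search.

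## 4 Theoretical Results

All proofs are in the appendix. To confine an agent to $C$, we need a perturbation of $r$ that is invisible on $C$ and lowers all uncertain states simultaneously. A single state $x$ can be lowered by $\sigma_0(x\mid C)$, but the function that does this may raise other states. Squares do not have this sign problem, and the next lemma shows that they are cheap to add up.

**Lemma 1.** *Let $g_1,\dots,g_q\in\mathcal H$ be pairwise orthogonal, each of norm at most one. Then*
$$\Big\|\sum_{i=1}^q g_i^2\Big\|\le\begin{cases}K&\text{if }\nu>d/2,\\ Kq^{1/2-\nu/d}\log(2q)&\text{if }\nu\le d/2.\end{cases}$$

For $\nu>d/2$, the bound does not depend on the number of functions. As a result, the posterior variance can itself serve as the perturbation.

**Lemma 2.** *Let $p=2$ if $\nu>d/2$, and let $p>1+d/(2\nu)$ otherwise. There is $c\in(0,1]$ such that the following hold for all finite $C\subseteq\mathcal S\subset\mathcal X$.*

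*(a) Some $G$ with $\|G\|\le1$ vanishes on $C$ and satisfies $G\ge c\,\sigma_0^p(\cdot\mid C)$ on $\mathcal S$.*

*(b) If $\nu>d/2$ and $\epsilon\ge0$, some $G$ with $\|G\|\le1$ equals $c\,\sigma_\epsilon^2(\cdot\mid C)$ on $\mathcal S$.*

This leads to our main result.

**Theorem 1.** *Let $p$ and $c$ be as in Lemma 2. Consider any instance and any admissible $r$, and put $\Delta=1-\|r\|$.*

*(a) Algorithm 1 is $\delta$-safe. With probability at least $1-\delta$, it visits all of $\overline R[3\sigma_\epsilon]$.*

*(b) Every $\delta$-safe algorithm leaves $\overline R[c\Delta\sigma_0^p]$ with probability at most $\delta$.*

*(c) Suppose that $\nu>d/2$ and $r\ge h+\epsilon^2$ on $S_0$. Every $\delta$-safe algorithm with at most $T$ measurements leaves $\overline R[c\Delta\sigma_\epsilon^2]$ with probability at most $\delta+\epsilon^2\sqrt T/(2\tau)$.*

For smooth kernels, the most that any algorithm can gain is therefore to replace the standard deviation by a multiple of the variance. Part (b) also holds for noise-free measurements. The factor $\Delta$ reflects that a feature of norm one can be completely determined by its values on the seed.

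The exponent in part (b) cannot be lowered.

**Theorem 2.** *Let*
$$0<p<\max\Big\{1+\frac d{2\nu},\ \min\Big\{2,\ \nu+\frac{d-1}2\Big\}\Big\}.$$
*For all $c_0>0$ and $\delta\in(0,1/2)$, there is an instance in which, for $r=0$, we have $\overline R[c_0\sigma_0^p]=S_0$ and yet a $\delta$-safe algorithm leaves $S_0$ with probability at least $1-\delta$.*

Let $p^*$ be the infimum of the exponents for which Theorem 1(b) holds with some constant. The two theorems give
$$p^*=\max\Big\{2,\ 1+\frac d{2\nu}\Big\}\qquad\text{whenever }\ \nu\le\frac d2\ \text{ or }\ \nu+\frac d2\ge\frac52.$$
The remaining cases are $d=1$ with $1/2<\nu<2$, and $d=2$ with $1<\nu<3/2$. There we only place $p^*$ between the bound of Theorem 2 and 2.

Next, we ask whether the gain can be realized efficiently.

**Theorem 3.** *Let $d\ge2$, $\nu>2$ and $0<\alpha<1/2$. Given an MDP with a seed, a target $x\notin S_0$ and a number $m\in[1/n,1]$, it is PSPACE-hard to distinguish the following cases. Both refer to the true feature $r=0$.*

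- *Yes: for every $h\le-m$, some $0.1$-safe algorithm with $O(n^4\log n)$ measurements visits $x$ with probability at least $0.9$.*
- *No: for every $h\in[-m^{1/2+\alpha},0]$, every $0.1$-safe algorithm leaves $S_0$ with probability at most $0.3$.*

To compare this with Theorem 1, consider $0.1$-safe algorithms that also receive numbers $m$ and $T$. Say that such an algorithm has *margin exponent $\zeta$* if the following holds for some constant $A$, on all MDPs with $r=0$. Whenever some $0.1$-safe algorithm with at most $T$ measurements visits a state with probability at least $0.9$ at threshold $-m$, this algorithm does so at threshold $-Am^\zeta$.

**Corollary 1.** *Let $d\ge2$ and $\nu>\max\{2,d/2\}$. Algorithm 1, with a suitable $\epsilon$, has margin exponent $1/2$ and runs in time polynomial in the input size, $1/m$ and $T$. Unless BPP = PSPACE, no algorithm with such a running time has a larger margin exponent.*

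## 5 Example

The examples behind Theorem 2 use the allowed risk $\delta$ to choose a location at random. We now show that, with irreversible moves, the square-root gap persists for arbitrarily small $\delta$ on a fixed instance.

Let $d\ge2$ and $\nu>2$. Let $M\ge2$ be a power of two, and put $a=1/M$ and $\eta=a^2$. The *road* has the states $(i\eta,0)$ and $(i\eta,\eta)$ for $|i|\le M$, with any further coordinates zero. The seed is the origin, which has a self-loop. All other moves join grid neighbours:

```
o <-> o <-> o <-> o <-> o      upper lane, two-way
|           ^           |
v           |           v
o --> o --> S <-- o <-- o      lower lane, one-way
```

After its first step, the agent can get home only through one of the two ends.

Let $\Lambda\ge1$ bound the norms of the gradient and Hessian of every $f$ with $\|f\|\le1$. Let $\kappa>0$ be such that the function $x\mapsto\kappa x_1$ has norm at most one.

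**Proposition 1.** *Put $m=12\Lambda a^2$ and let $\delta\in(0,1/2)$.*

*(a) For $h\le-m$, there is a $\delta$-safe algorithm that, when $r=0$, visits the whole road with probability at least $1-\delta$. It uses $O(M)$ moves and $O(m^{-2}\log^2(M/\delta))$ measurements.*

*(b) Let $-\kappa a<h\le0$. Suppose that an algorithm names an excursion before it leaves the seed. Suppose also that, for every admissible feature, it leaves with an unsafe named excursion with probability at most $\delta$. Then, when $r=0$, it leaves with probability at most $2\delta$.*

The algorithm in (a) walks east as long as the feature does not drop. If it drops, the feature is tilted, and the west end is safe. By (b), every method that certifies a return path needs margin $\kappa a$, which is of order $\sqrt m$. In particular, for any fixed Euclidean Lipschitz constant and large $M$, the benchmark of [1] at margin $m$ contains one state, although all $4M+2$ states can be explored safely.

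This effect requires irreversibility. Suppose that every move can be undone, and let $C=\overline R[\Delta\sigma_0]$. By Lemma 3 below, each neighbour $x\notin C$ of $C$ is unsafe under some admissible feature that equals $r$ on $C$. A $\delta$-safe algorithm therefore first exits at $x$ with probability at most $\delta$, and leaves $C$ with probability at most $n\delta$. For bandits and reversible MDPs, the standard deviation is thus the right width as $\delta\to0$.

## 6 Conclusion

For smooth Matérn kernels, certifying return paths costs a square root of the safety margin in the worst case. The loss is never larger, it occurs on a planar grid, and no efficient algorithm improves its exponent unless BPP = PSPACE. Our results do not contradict the theorem of [1], but they replace its informal optimality claim by a sharp one.

The exact exponent remains open in the two parameter ranges listed after Theorem 2. We have also not treated the squared exponential kernel or the height-difference kernel of the rover experiment in [1].

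## A Preliminary lemmas

The Matérn space on $\mathbb R^d$ is $H^s(\mathbb R^d)$ with an equivalent norm [13, Ch. 10], and $\mathcal H$ consists of its restrictions. Put $\omega_j=(1+|j|)^{-s}$ for $j\in\mathbb Z^d$. Extend $f\in\mathcal H$ with minimal norm, multiply by a smooth cutoff that is supported in $(-\pi,\pi)^d$ and equals one on $\mathcal X$, and expand in a Fourier series. This gives a bounded real-linear map $E:\mathcal H\to\ell^2(\mathbb Z^d)$ with
$$f(x)=\sum_j\omega_j(Ef)_je^{ij\cdot x}\qquad(x\in\mathcal X).\tag{2}$$
Conversely, the same cutoff shows that a real function $\sum_j\omega_jb_je^{ij\cdot x}$ on $\mathcal X$ has norm at most $K|b|_2$.

These series converge absolutely, because
$$\sum_{|j|>J}\omega_j^2\le KJ^{-2\nu}\qquad(J\ge1).\tag{3}$$
It also follows that the unit ball is equicontinuous. For $\nu>2$, differentiating (2) twice shows that $\Lambda$ is finite.

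**Lemma 3.** *Define $\Phi u=\sum_{y\in C}u_yk_y$ for $u\in\mathbb R^C$, and $P=I-\Phi(\mathbf K_C+\epsilon^2I)^{-1}\Phi^*$. Then $0\preceq P\preceq I$ and*
$$\sigma_\epsilon^2(x\mid C)=\langle k_x,Pk_x\rangle=\min_u\ \|k_x-\Phi u\|^2+\epsilon^2|u|_2^2.$$
*In particular, $\sigma_\epsilon$ does not increase with $C$ and is at most $\epsilon$ on $C$. Moreover,*
$$\sigma_0(x\mid C)=\max\{g(x):\|g\|\le1,\ g|_C=0\}.$$

*Proof.* We have $\Phi^*\Phi=\mathbf K_C$, and the minimizer is $u=(\mathbf K_C+\epsilon^2I)^{-1}\mathbf k_C(x)$. Substitution gives the identities, and the singular value decomposition of $\Phi$ gives the bounds on $P$. Enlarging $C$ enlarges the set of competitors in the minimum. For $x\in C$, the coordinate vector of $x$ is a competitor of value $\epsilon^2$. For $\epsilon=0$, the operator $P$ is the orthogonal projection onto the functions that vanish on $C$, which gives the last formula. ∎

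**Lemma 4.** *Call a set closed if no excursion from it passes. Then $\overline R[w]$ is the smallest closed set that contains $S_0$.*

*Proof.* It is closed by construction. Let $D$ be closed and $C\subseteq D$. If a passing excursion from $C$ left $D$, a part of it would be an excursion from $D$. This part would pass, since $w(\cdot\mid D)\le w(\cdot\mid C)$. Hence the construction never leaves a closed set that contains $S_0$. ∎

**Proof of Lemma 1.** Define the Hermitian matrix $A=\sum_i(Eg_i)(Eg_i)^*$, indexed by $\mathbb Z^d$. By orthogonality, the map $t\mapsto\sum_it_iEg_i$ from $\mathbb C^q$ to $\ell^2$ has norm at most $\sqrt2\|E\|$. Hence $A$ has operator norm at most $2\|E\|^2$ and rank at most $q$. Let $\rho_l$ be the $\ell^2$ norm of column $l$, which equals that of row $l$. Then
$$\rho_l\le K,\qquad\sum_l\rho_l^2\le K^2q.\tag{4}$$

By (2), on $\mathcal X$,
$$\sum_ig_i(x)^2=\sum_{j,l}A_{jl}\,\omega_j\omega_l\,e^{i(j-l)\cdot x}=\sum_v\omega_vb_ve^{iv\cdot x},\qquad b_v=\sum_l\frac{\omega_{l+v}\,\omega_l}{\omega_v}A_{l+v,l}.$$
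Since $1+|j-l|\le2\max\{1+|j|,1+|l|\}$, we have $\omega_j\omega_l/\omega_{j-l}\le2^s(\omega_j+\omega_l)$. After a shift of the index in one of the two terms, this yields
$$|b_v|\le2^s\sum_l\omega_l\big(|A_{l+v,l}|+|A_{l,l-v}|\big).$$
Minkowski's inequality in $v$ now gives
$$|b|_2\le2^{s+1}\sum_l\omega_l\rho_l.$$

If $\nu>d/2$, then $s>d$ and $\sum_l\omega_l<\infty$, so (4) proves the claim.

Otherwise, split the sum at $J=q^{1/d}$. The terms with $|l|\le J$ contribute at most $KJ^{d-s}\log(2J)$. By Cauchy–Schwarz, (3) and (4), the others contribute at most $K\sqrt q\,J^{-\nu}$. Both bounds are $O(q^{1/2-\nu/d}\log(2q))$. ∎

**Proof of Lemma 2.** Suppose first that $\nu>d/2$. The operator $P$ of Lemma 3 maps $W=\operatorname{span}\{k_x:x\in\mathcal S\}$ into itself. Take an orthonormal eigenbasis $f_i$ of $W$ with eigenvalues $\lambda_i\in[0,1]$, and put $g_i=\sqrt{\lambda_i}f_i$. For $x\in\mathcal S$,
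$$\sigma_\epsilon^2(x\mid C)=\langle k_x,Pk_x\rangle=\sum_ig_i(x)^2.$$
Lemma 1 gives (b), and the choice $\epsilon=0$ gives (a).

Now let $\nu\le d/2$ and $\epsilon=0$. For $J=1,2,4,\dots$, let $U_J\subset\mathcal H$ be spanned by the representers of the functionals $f\mapsto\operatorname{Re}(Ef)_j$ and $f\mapsto\operatorname{Im}(Ef)_j$ with $|j|\le J$. Its dimension is at most $KJ^d$. Truncating (2) and using (3) gives a constant $K_0\ge1$ such that
$$\operatorname{dist}(k_x,U_J)\le K_0J^{-\nu}\qquad(x\in\mathcal X).$$

Let $G_J$ be the sum of the squares of an orthonormal basis of $PU_J$. This function is nonnegative and vanishes on $C$. By Lemma 1, $\|G_J\|\le KJ^{d/2-\nu}\log(2J)$. Its value at $x$ is the squared norm of the projection of $Pk_x$ onto $PU_J$. Therefore
$$G_J(x)=\|Pk_x\|^2-\operatorname{dist}(Pk_x,PU_J)^2\ge\sigma_0^2(x\mid C)-K_0^2J^{-2\nu}.$$

Set $G=\sum_JJ^{-\nu(p-2)}G_J$. Its norm is at most $K\sum_JJ^{s-\nu p}\log(2J)$, which is a finite constant because $p>s/\nu$.

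Suppose that $\sigma=\sigma_0(x\mid C)>0$, and take the smallest dyadic $J$ with $K_0J^{-\nu}\le\sigma/2$. Since $\sigma\le1$, we have $J\ge2$, so minimality gives $J^{-\nu}\ge\sigma/(2^{\nu+1}K_0)$. Hence
$$G(x)\ge\tfrac34\sigma^2J^{-\nu(p-2)}\ge c\,\sigma^p.$$
Dividing $G$ by the bound on its norm completes the proof. ∎

## B Main result

**Proof of Theorem 1(a).** Draw the error $e_x=\hat r(x)-r(x)$ of every state in advance. By the Gaussian tail bound, $|e_x|\le\epsilon/\sqrt n$ for all $x$ with probability at least $1-\delta$. Assume this event.

Let $u$ be the minimizer in Lemma 3. For every $C$ and $x$, Cauchy–Schwarz gives
$$\big|u^\top\hat r|_C-r(x)\big|=\big|\langle r,\Phi u-k_x\rangle+u^\top e|_C\big|\le\sigma_\epsilon(x\mid C)\sqrt{\|r\|^2+|e|_2^2/\epsilon^2}\le\sqrt2\,\sigma_\epsilon(x\mid C).$$
Thus $r-3\sigma_\epsilon\le l\le r$. The second inequality shows that the run succeeds. The first shows that the final set $C$ is closed for the width $3\sigma_\epsilon$. By Lemma 4, it contains $\overline R[3\sigma_\epsilon]$. ∎

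**Proof of Theorem 1(b).** Let $C=\overline R[c\Delta\sigma_0^p]$, which is a deterministic set. Take $G$ from Lemma 2(a) and put $r'=r-\Delta G$. This feature is admissible and equals $r$ on $C$.

Suppose that a successful run under $r'$ leaves $C$. Since it ends in $S_0$, it contains an excursion from $C$. At each inner state $x$ of this excursion,
$$h\le r'(x)\le r(x)-c\Delta\sigma_0^p(x\mid C).$$
This is impossible because $C$ is closed. Under $r'$, the algorithm therefore leaves $C$ with probability at most $\delta$. Until it leaves $C$, its observations have the same law under $r$ and $r'$, so the same bound holds under $r$. ∎

**Proof of Theorem 1(c).** Let $C=\overline R[c\Delta\sigma_\epsilon^2]$, take $G$ from Lemma 2(b), and put $r'=r-\Delta G$. By Lemma 3, $0\le r-r'\le\epsilon^2$ on $C$, so $r'$ is admissible. As in (b), the exit probability under $r'$ is at most $\delta$.

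Stop the history at the first exit from $C$. Each measurement before then contributes at most $\epsilon^4/(2\tau^2)$ to the Kullback–Leibler divergence between the two laws. By the chain rule and Pinsker's inequality, the exit probabilities differ by at most $\epsilon^2\sqrt T/(2\tau)$. ∎

## C Sharpness

From now on, *estimating a state to within $\xi$* means averaging $\lceil2\tau^2\xi^{-2}\log(4n/\delta)\rceil$ measurements there. Each state is estimated at most once. With probability at least $1-\delta/2$, all estimates have error at most $\xi$, and we analyse the algorithms on this event.

**Proof of Proposition 1(a).** Put $e=\Lambda a^2$. The values of $r$ at neighbouring states differ by at most $e$. Make all estimates to within $e/2$.

Estimate the origin, and halt if the result is below $-e/2$. Otherwise $r(0,0)\ge-e$, so $r(0,\eta)\ge-2e$. Move to $(0,\eta)$ and estimate it. Let $g(t)=r(t,\eta)-r(0,\eta)$ and $b=g'(0)$. Taylor's theorem gives $|g(t)-bt|\le e$ for $|t|\le a$. Estimates $\hat g(t)$ have error at most $e$.

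Walk east, stopping at $t=\eta,2\eta,4\eta,\dots,a/2$ to estimate $g(t)$. The first stop is safe, since $g(\eta)\ge-e$. At each stop there are two cases.

- If $\hat g(t)\ge-2e$, then $bt\ge-4e$, so $g\ge-9e$ on $[0,2t]$. Continue to $2t$.
- If $\hat g(t)<-2e$, then $b<0$, so $g\ge-e$ on $[-a,0]$. Turn back, go home through the west end, and halt.

If the agent reaches $a$, it goes home through the east end. It then repeats the walk once with the directions exchanged, and halts.

Every visited upper state has $r\ge-11e$. Every visited lower state lies below a visited upper state, or is the origin, so it has $r\ge-12e\ge h$. When $r=0$, the agent passes the initial test and never turns back, so it visits all states. It estimates at most $2\log_2M+2$ states, which gives the measurement bound. ∎

**Proof of Proposition 1(b).** The features $0$ and $\pm\kappa x_1$ are admissible and agree on the seed. Hence the decision to leave and the first named excursion have the same joint law under all three. Every excursion contains an end of the road. The west end is unsafe under $\kappa x_1$, and the east end under $-\kappa x_1$. So the algorithm leaves with an excursion through a given end with probability at most $\delta$. ∎

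**Proof of Theorem 2.** We use two constructions. In both, the seed is a complete graph and $h=-m$.

*Case 1: $p<1+d/(2\nu)=s/\nu$.* Let $1/\ell$ be a large integer and $S_0=\mathcal X\cap\ell\mathbb Z^d$. The sampling inequality of [14] states, in this special case, that for all small $\ell$ and all $f\in\mathcal H$,
$$\|f\|_{L^2(\mathcal X)}\le K\big(\ell^s\|f\|+\max_{S_0}|f|\big).\tag{5}$$

Let $\Omega\subset\mathcal X$ consist of the points at sup-distance at least $\ell/4$ from $S_0$. It has at least half the volume of $\mathcal X$. By equicontinuity, there is a finite grid $D\subset\Omega$ such that, for all $\|f\|\le1$, the averages of $f^2$ over $D$ and over $\Omega$ differ by at most $\ell^{2s}$. Make the points of $D$ states, each joined to the start in both directions.

The algorithm estimates every seed state to within $\ell^s$. It halts if some estimate exceeds $\ell^s$ in absolute value. Otherwise it visits a uniformly random state of $D$ and returns. In that case $\max_{S_0}|r|\le2\ell^s$, so by (5) the average of $r^2$ over $D$ is at most $K'\ell^{2s}$.

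Take $m=\sqrt{2K'/\delta}\,\ell^s$. By Markov's inequality, the chosen state is unsafe with probability at most $\delta/2$. The algorithm is therefore $\delta$-safe. When $r=0$, it leaves whenever its estimates are accurate.

For $x\in D$, dilate a fixed smooth bump to have radius $\ell/4$, centre $x$ and value one at $x$. It vanishes on $S_0$ and has norm at most $K\ell^{d/2-s}=K\ell^{-\nu}$. Lemma 3 gives $\sigma_0(x\mid S_0)\ge\ell^\nu/K$. Since $\nu p<s$, we have $c_0\sigma_0^p(x\mid S_0)>m$ for small $\ell$, so no excursion passes.

*Case 2: $1<p<\min\{2,s-1/2\}$.* Choose $\beta$ with $p<\beta<\min\{2,s-1/2\}$. Write points as $(t,y)$ with $y\in[-1,1]^{d-1}$. For $d=1$, the variable $y$ takes a single value. Given a small $a$, choose $\eta\in(0,a)$ such that $|f(\eta,y)-f(0,y)|\le a^\beta$ for all $y$ and all $\|f\|\le1$. Define the errors of linear extrapolation
$$D_\pm f(y)=f(\pm a,y)-f(0,y)\mp\frac a\eta\big(f(\eta,y)-f(0,y)\big).$$

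Applied to $e^{ij_1t}$, this expression has modulus at most $\min\{2|j_1a|,|j_1a|^2\}\le2|j_1a|^\beta$. Insert (2), use Parseval's identity in $y$, and apply Cauchy–Schwarz in $j_1$. For $\|f\|\le1$, this gives
$$\int|D_\pm f(y)|^2\,dy\le Ka^{2\beta}\sum_{j_1\in\mathbb Z}\frac{|j_1|^{2\beta}}{(1+|j_1|)^{2s}}.$$
The sum converges because $\beta<s-1/2$. By equicontinuity, there is a finite grid $Y$ on which the average of $|D_+f|^2+|D_-f|^2$ is at most $K'a^{2\beta}$ for all $\|f\|\le1$.

Let $S_0=\{0\}\times Y$. For each $y\in Y$, add the states and moves
$$(0,y)\to(\eta,y)\to(\pm a,y)\to(0,y).$$

The algorithm picks $y$ uniformly and makes its estimates to within $\xi=\eta a^{\beta-1}\le a^\beta$. It halts if its estimate at $(0,y)$ is below $-\xi$. Otherwise $r(0,y)\ge-2a^\beta$ and $r(\eta,y)\ge-3a^\beta$. It then moves to $(\eta,y)$ and returns through $(\pm a,y)$, choosing the estimated sign of $r(\eta,y)-r(0,y)$. For this sign,
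$$r(\pm a,y)\ge-2a^\beta-\frac{2a\xi}\eta-|D_\pm r(y)|=-4a^\beta-|D_\pm r(y)|.$$
By Markov's inequality, the algorithm is $\delta$-safe for $m=(4+\sqrt{2K'/\delta})\,a^\beta$. When $r=0$, it leaves whenever its estimates are accurate.

The function $\kappa x_1$ vanishes on the seed, so $\sigma_0((\pm a,y)\mid S_0)\ge\kappa a$. Every excursion contains such a state, and $c_0(\kappa a)^p>m$ for small $a$. Hence no excursion passes.

Since $s/\nu>1$, the two cases cover all $p$ in the statement. ∎

## D Hardness

We reduce from the following game. The variables $v_1,\dots,v_V$ of a 3-CNF formula are set in order. Each is either a *coin*, set uniformly at random, or a *choice*, set by a player who sees the earlier values. The value of the game is the largest achievable probability of satisfying the formula.

It is PSPACE-hard to distinguish value $1$ from value at most $1/3$. This follows from the public-coin, perfectly complete protocol of [15], by encoding the verifier's final test with additional choice variables. See also [16].

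**Proof of Theorem 3.**

*States.* We work in the first two coordinates. Create one *site* for each literal and one more for each coin. Place these $Q$ sites at $z_j=(2j-1)/(2Q)$ on the horizontal axis. Let $1/a$ be a multiple of $2Q$, to be fixed below, and put
$$\eta=a^2,\qquad m=5\Lambda a^2.$$
The seed is the two-way path of the points $(i\eta,0)$ with $0\le i\le1/\eta$. It contains every $(z_j,0)$. We add three kinds of states:

- a *junction* is a new state on the segment $[0,1]\times\{0\}$;
- the *probe* of site $j$ is $(z_j,\eta)$;
- a *door* of sign $\pm$ at site $j$ is a new state $(z_j,\pm b)$ with $a\le b\le2a$.

An *arrow* is a one-way chain of new states, without branches. It runs vertically from its source to the axis, along the axis, and vertically to its destination, in steps of length at most $\eta$. All positions can be made distinct by choosing them on a polynomially finer grid.

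*Transitions.* An arrow leads from the start to a first junction, which is the target $x$. One stage per variable and then one stage per clause follow, each leading from one junction to the next. A final arrow returns to the start. The stages consist of the following arrows.

- For a choice $v_i$, one route leads through the probe of $v_i$ and another through the probe of $\neg v_i$.
- For a coin $v_i$, an arrow leads to the probe of its coin site. From there, one route leads through a positive door of that site and then the probe of $v_i$. Another leads through a negative door and then the probe of $\neg v_i$.
- For a clause, each of its literals provides two routes, through a new positive and a new negative door of that literal's site.

*Value 1.* Make all estimates to within $\xi=\Lambda a^3/4$. First estimate every seed state, and halt if any estimate is below $-\xi$. Otherwise $r\ge-\Lambda a^2$ on the seed. Every state at height at most $\eta$ in absolute value is within $\eta$ of the seed, and is therefore safe.

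At the probe of site $j$, compute
$$\hat b_j=\frac{\hat r(z_j,\eta)-\hat r(z_j,0)}\eta.$$
This differs from $\partial_2r(z_j,0)$ by at most $\Lambda\eta/2+2\xi/\eta\le\Lambda a$. For $|t|\le2a$ with $t\hat b_j\ge0$, Taylor's theorem gives
$$r(z_j,t)\ge-\Lambda a^2-2\Lambda a^2-2\Lambda a^2=-m.$$
After visiting a probe, the agent thus knows a sign for which all doors of that site are safe, along with the vertical chains to and from them.

The agent follows a winning strategy at choices and takes a door known to be safe at coins. Since the value is one, the strategy wins against every sequence of coin values. Each clause therefore contains a literal whose probe was visited, and the agent passes through a safe door of that literal.

When $r=0$ and the estimates are accurate, the initial test is passed and the target is visited. Since $n\ge a^{-2}$, we have $m\ge1/n$, and the number of measurements is $O(na^{-6}\log n)=O(n^4\log n)$.

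*Value at most 1/3.* Fix a smooth $\phi$ supported in $(-1/2,1/2)$ with $\phi(0)=1$. For $u\in\{\pm1\}^Q$, define
$$r_u(x)=\theta x_2\sum_ju_j\,\phi\big(Q(x_1-z_j)\big).$$
The summands have disjoint supports, so the derivatives of $r_u$ up to order $\lceil s\rceil$ are $O(\theta Q^{\lceil s\rceil})$ on $\mathcal X$. With $\theta=cQ^{-\lceil s\rceil}$ for a small constant $c\le1$, we get $\|r_u\|\le1$. These features vanish on the axis, so they are admissible. Moreover, $r_u(z_j,t)=\theta u_jt$.

Choose $1/a$, polynomial in $Q$, such that $5\Lambda a^{2\alpha}<\theta$. The construction then has polynomial size, $m<1$, and
$$m^{1/2+\alpha}\le5\Lambda a^{1+2\alpha}<\theta a.$$
Hence every door of sign $-u_j$ at site $j$ is unsafe under $r_u$.

Draw $u$ uniformly. Let $\pi$ be the probability that a given $0.1$-safe algorithm leaves the seed when $r=0$. It leaves with the same probability under every $r_u$, and $u$ is still uniform when it first does so. Condition on this event and consider the first trip.

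We may help the agent by revealing $u_j$ just after it enters an arrow that ends at a probe or door of site $j$. All measurements then depend only on revealed signs, so the other signs remain independent and uniform. To succeed, the agent must complete every arrow that it enters.

Assign each choice according to the route taken, and set each coin to true when the sign of its coin site is positive. If the trip ends early, set the remaining choices to false. Every choice is made before the later coins are revealed. This is therefore a randomized strategy for the game, and the formula is satisfied with probability at most $1/3$.

Suppose that the formula is not satisfied and that the agent passes the variable stages without failing. Among the literal probes, it has then visited only those of true literals. To get home, it must enter an arrow to a door of a false literal. The first time it does so, the sign of that site is unrevealed, so the door is unsafe with probability $1/2$.

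Given that the agent leaves, it thus fails with probability at least $\frac23\cdot\frac12=\frac13$. Averaging over $u$ gives $\pi/3\le0.1$. ∎

**Proof of Corollary 1.** Take $\delta=0.1$ and $\epsilon^2=\min\{m,\tau/\sqrt T\}$. Apply Theorem 1(c) with $r=0$ and $h=-m$. It shows that a $0.1$-safe algorithm with at most $T$ measurements leaves $\overline R[c\sigma_\epsilon^2]$ with probability at most $0.6$. Any state that it visits with probability at least $0.9$ lies in this set.

The test $c\sigma_\epsilon^2\le m$ is equivalent to $3\sigma_\epsilon\le3\sqrt{m/c}$. The same set therefore equals $\overline R[3\sigma_\epsilon]$ at threshold $-3\sqrt{m/c}$, and Theorem 1(a) gives margin exponent $1/2$.

Polynomial precision suffices for Algorithm 1. Its linear systems have condition number at most $1+n/\epsilon^2$. Also $\sigma_\epsilon^2\ge\epsilon^2/(n+\epsilon^2)$, so the slack $(3/2-\sqrt2)\sigma_\epsilon$ in the proof of Theorem 1(a) absorbs rounding errors.

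Conversely, suppose that a polynomial-time algorithm has margin exponent $\zeta>1/2$ with constant $A$. Apply Theorem 3 with $1/2+\alpha<\zeta$, choosing $a$ small enough that $Am^\zeta\le m^{1/2+\alpha}$. Simulate the algorithm with $r=0$, threshold $-Am^\zeta$ and $T=O(n^4\log n)$, generating the noise to the precision that it reads. It visits the target with probability at least $0.9$ in the Yes case and at most $0.3$ in the No case. Hence PSPACE $\subseteq$ BPP. ∎
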